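\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}

\title{Bagging bandwidths for densities with three derivatives:\\
a sharp local minimax constant and its exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BCFH} studied the rescaled average of $N$ cross-validation bandwidths
computed from subsamples of size $m$ out of $n$, and obtained a variance
approximation containing the factor $1/N+(m/n)^2$. We ask how accurate such an
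average can be when cross-validation is replaced by an arbitrary real-valued
rule. Accuracy is measured by the largest relative mean squared error over a
shrinking neighbourhood of a fixed density, under a bound on the integrated
squared third derivative, and we assume that $m^2/n\to\infty$. With
$q=1/N+(1-1/N)(m/n)^2$, the minimax risk is asymptotically between $3/4$ and
$1$ times $\Gamma(q/m^2)^{4/13}$, where $\Gamma$ is explicit. The ratio tends
to one if and only if $N\to\infty$ and $N=o\{(n/m)^6\}$. Thus, for $m=o(n)$,
extra subsamples bring no first-order gain once $N$ is much larger than
$(n/m)^2$, until $N$ reaches the order $(n/m)^6$, where the minimax constant
falls again. The rules giving the upper bounds are tuned to the neighbourhood.
\end{abstract}

\section{Introduction}\label{sec:intro}

The least squares cross-validation bandwidth of a kernel density estimator has
a relative error of order $n^{-1/10}$ \citep{HM87}. One way of reducing this
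error is to cross-validate on smaller samples, combine the results and rescale.
\citet{Marron} did so with a partition of the data, \citet{HR} with all
subsamples of a given size $m$, and \citet{BH} with repeated random partitions.

\citet{BCFH} drew attention to the number $N$ of subsamples. The leading terms
of their approximation to the relative mean squared error of the bagged
cross-validation bandwidth are
\begin{equation}\label{eq:source}
A_1m^{-1/5}\left\{\frac1N+\left(\frac mn\right)^2\right\}+A_2m^{-2/5},
\end{equation}
with positive constants $A_1$ and $A_2$. The factor in braces reappears in
regression \citep{BCF}. \citet{BCFH} argued that an analysis at $N=\infty$ can
be misleading, and suggested that other selectors be bagged as well. This
raises two questions. For given $n$, $m$ and $N$, how far can
\eqref{eq:source} be lowered by changing the rule applied to each subsample?
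And is the factor in braces a feature of cross-validation, or of bagging itself?

Several benchmarks are known for selectors that use the whole sample. For
sufficiently smooth densities the best relative error is of order $n^{-1/2}$
\citep{HM91}, and \citet{FM} found the best constant. With three derivatives,
the number assumed by \citet{BCFH}, the problem is no longer regular. The
optimal bandwidth is essentially a function of $\int(f'')^2$, for which the
minimax mean squared error is of order $n^{-8/13}$ \citep{BR}. The work closest
to ours is that of \citet{DN}, who found the exact constant for such nonregular
functionals in Gaussian white noise, within the class of quadratic estimators.
None of these results involves $m$ or $N$, and a bagged selector need not be
quadratic.

We work on a shrinking neighbourhood of a fixed density, under a bound on
$\int(f''')^2$, with $m^2/n\to\infty$. The rule being bagged may take any real
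values and may depend on the neighbourhood. In this setting we prove the
following.

(i) For all $m$ and $N$, the minimax relative mean squared error of bagged
selectors is asymptotically between $3/4$ and $1$ times
$\Gamma(q/m^2)^{4/13}$, where $q=1/N+(1-1/N)(m/n)^2$ and $\Gamma$ is explicit.
The factor in \eqref{eq:source} therefore belongs to bagging itself.

(ii) If $N\to\infty$ and $N=o\{(n/m)^6\}$, this expression is exact, constant
included. It is attained by bagging a linearized plug-in rule.

(iii) Both conditions in (ii) are necessary. In particular, for $m=o(n)$ the
minimax constant decreases when $N$ reaches the order $(n/m)^6$, long after the
term $1/N$ has become negligible in $q$.

Some of our tools are classical. The Fourier multiplier in the plug-in rule
and the spectral shape of the least favourable perturbations are analogues of
those of \citet{DN}, and perturbations with random signs go back at least to
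\citet{BR}. Improving a linear minimax estimator by a small nonlinear term is
an idea of \citet{SS}. Lemma \ref{lem:bessel} is an inequality of the type of
\citet{Bha}, and the bound $3/4$ is obtained in the manner of \citet{BL}. The
step that yields the exact constant for arbitrary rules is an application of
the trapezoidal rule to the mean of the selector along a path of priors.

\section{Methodology}\label{sec:meth}

We observe independent variables $X_1,\ldots,X_n$ with density $f$. Write
$R(u)=\int u^2$ and $\mu_j(K)=\int x^jK(x)\dd x$. Let $M(h)$ be the mean
integrated squared error of the kernel estimator with kernel $K$ and bandwidth
$h$, and let $h_{n0}=h_{n0}(f)$ be any minimizer of $M$.

A \emph{rule} is a measurable function $T:\mathbb R^m\to\mathbb R$. Let
$S_1,\ldots,S_N$ be ordered $m$-tuples of distinct indices, drawn uniformly and
independently of one another and of the data. The bagged selector based on $T$
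is
\begin{equation}\label{eq:bag}
\hat h_T(m,N)=\left(\frac mn\right)^{1/5}\frac1N\sum_{i=1}^NT(X_{S_i}).
\end{equation}
For $N=\infty$ the average is over all such tuples, and $1/N=0$. Taking $T$ to
be the cross-validation bandwidth gives the selector of \citet{BCFH}. Bagged
plug-in and bootstrap bandwidths are also of this form.

Let $H^3$ be the Sobolev space of functions with three square-integrable
derivatives. Given a density $f_0$ and positive numbers $L$ and $\eta_n$, put
\[
\cF_n=\left\{f\in H^3:\ f\text{ is a density},\ R(f''')\le L,\
R(f-f_0)\le\eta_n^2\right\}.
\]
The maximum risk of a rule and the minimax risk of bagging are
\[
\cR(T)=\sup_{f\in\cF_n}E_f\left\{\frac{\hat h_T(m,N)}{h_{n0}(f)}-1\right\}^2,
\qquad \cR_n(m,N)=\inf_T\cR(T).
\]
The infimum is over all rules with a finite second moment under each
$f\in\cF_n$. A rule may depend on $n$, $m$, $N$ and $\cF_n$, so the particular
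rescaling in \eqref{eq:bag} is no restriction.

The design enters our results through
\begin{equation}\label{eq:qV}
q=\frac1N+\left(1-\frac1N\right)\left(\frac mn\right)^2,\qquad
V=\frac q{m^2},\qquad \lambda=Nq^3 .
\end{equation}
Note that $\max\{1/N,(m/n)^2\}\le q\le1$, so that $n^{-2}\le V\le m^{-2}$, and
that $\lambda=\infty$ when $N=\infty$.

\section{Asymptotic results}\label{sec:asym}

Limits are taken as $n\to\infty$, under the following conditions.

\begin{assumption}\label{A1}
The subsample size satisfies $m\le n$ and $m^2/n\to\infty$. The sequence
$N=N_n\in\{1,2,\ldots,\infty\}$ is arbitrary.
\end{assumption}
\begin{assumption}\label{A2}
The kernel is a symmetric density with $R(K)<\infty$, $\mu_2(K)=1$ and
$\mu_4(K)<\infty$.
\end{assumption}
\begin{assumption}\label{A3}
The density $f_0\in H^3$ and the bound $L$ are fixed, and $B=L-R(f_0''')>0$.
\end{assumption}
\begin{assumption}\label{A4}
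The radius satisfies $\eta_n\ge n^{-1/5}$ and $\eta_n\to0$, arbitrarily slowly.
\end{assumption}

Define
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{13}{900}\,\frac{B^{18/13}}{R(f_0'')^2}
\left\{\frac{16R(f_0)}{143\pi}\right\}^{4/13}.
\end{equation}

\begin{theorem}\label{th:lower}
If Assumptions \ref{A1}--\ref{A4} hold, then
\[
\frac{\cR_n(m,N)}{\Gamma V^{4/13}}\ge
\max\left\{\frac34,\ \left(1+\frac\lambda5\right)^{-2}\right\}-o(1).
\]
\end{theorem}

\begin{theorem}\label{th:upper}
There is an absolute constant $c>0$ such that, if Assumptions
\ref{A1}--\ref{A4} hold, the rule $T^*$ of Section \ref{sec:rule} satisfies
\[
\frac{\cR(T^*)}{\Gamma V^{4/13}}\le1-c\min(1,\lambda)+o(1).
\]
If the cubic term of $T^*$ is omitted, the same ratio is at most $1+o(1)$.
\end{theorem}

The proofs are in Appendix 1. Up to $o(1)$, the two theorems show that the
minimax risk falls short of $\Gamma V^{4/13}$ by a fraction of exact order
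$\min(1,\lambda)$. Since $\lambda$ lies between two constant multiples of
$N^{-2}+N(m/n)^6$, they have the following consequence.

\begin{corollary}\label{cor}
Under Assumptions \ref{A1}--\ref{A4},
$\cR_n(m,N)\sim\Gamma V^{4/13}$ if and only if $N\to\infty$ and
$N=o\{(n/m)^6\}$. In that case
\[
\cR_n(m,N)\sim\Gamma\,m^{-8/13}
\left\{\frac1N+\left(\frac mn\right)^2\right\}^{4/13}.
\]
\end{corollary}

Expression \eqref{eq:source} is of order $Vm^{9/5}+m^{-2/5}$, which is at least
$V^{2/11}$. Changing the rule thus raises the exponent of $V$ from at most
$2/11$ to $4/13$, and no rule does better over $\cF_n$. The densities used for
the lower bound differ from $f_0$ by smooth functions of compact support. Each
of them has three bounded continuous derivatives, as \citet{BCFH} require,
whenever $f_0$ does.

Table \ref{tab} shows the dependence on $N$ when $m=o(n)$. Formula
\eqref{eq:source} suggests that there is nothing more to gain once $N$ is much
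larger than $(n/m)^2$. For the minimax risk this is true over a long range of
$N$, but not indefinitely. For example, if $n^{1/2}\ll m\ll n^{5/6}$, then
$N=n$ and $N=\infty$ give asymptotically equivalent values of $q$, and yet the
minimax constant is strictly smaller at $N=\infty$.

\begin{table}[ht]
\centering
\caption{Minimax risk under Assumptions \ref{A1}--\ref{A4} when $m=o(n)$.
Here $a>0$ is fixed, and $x\ll y$ means $x=o(y)$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Number of subsamples & Benchmark & Limit points of $\cR_n(m,N)$/benchmark\\
\hline
$N$ fixed & $\Gamma(Nm^2)^{-4/13}$ & in $[3/4,\ 1-c/N^2]$\\
$1\ll N\ll(n/m)^2$ & $\Gamma(Nm^2)^{-4/13}$ & $1$\\
$N\sim a(n/m)^2$ & $\Gamma(1+1/a)^{4/13}n^{-8/13}$ & $1$\\
$(n/m)^2\ll N\ll(n/m)^6$ & $\Gamma n^{-8/13}$ & $1$\\
$a(n/m)^6\le N\le\infty$ & $\Gamma n^{-8/13}$ & in $[3/4,\ 1-c\min(1,a)]$\\
\hline
\end{tabular}
\end{table}

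Informally, the sixth power arises as follows. The information about $R(f'')$
is carried by a statistic of order two in the observations. A polynomial of
degree $s$ in that statistic has order $2s$, and bagging can reproduce it
without excessive Monte Carlo error only if $Nq^s$ is bounded away from zero.
Degree one is always available. Degree two brings no gain, because the hardest
subproblem is symmetric. Degree three does, and it requires $Nq^3$ to be
bounded away from zero.

The theorems also compare designs with the same number of pairs of
observations, which is proportional to $Nm^2$. Suppose that $N\to\infty$ and
$Nm^2\le n^2$. Then $q\le2/N$, so $\lambda\to0$ and
$\cR_n(m,N)\ge\{1-o(1)\}\Gamma(Nm^2)^{-4/13}$. A single subsample of size
$\lfloor mN^{1/2}\rfloor$ has $\lambda=1$, and its minimax risk is at most
$\{1-c+o(1)\}\Gamma(Nm^2)^{-4/13}$. When the rule is optimized, spreading such
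a budget of pairs over a growing number of subsamples is strictly worse than
using one.

\section{Constructing an optimal rule}\label{sec:rule}

Write $r_0=R(f_0'')$ and $\Phi(r)=\{R(K)/r\}^{1/5}$, and define
\begin{equation}\label{eq:g}
g=\left\{\frac{16R(f_0)V}{143\pi B^2}\right\}^{1/13},
\qquad\text{so that}\qquad
\Gamma V^{4/13}=\frac{13}{36}\,\frac{B^2g^4}{25r_0^2}.
\end{equation}
We use the two kernels
\[
H_g(x)=\frac1\pi\int_0^{1/g}t^4(1-g^2t^2)\cos(tx)\dd t,\qquad
\tilde H_g(x)=\frac1\pi\int_0^{2/g}t^6\cos(tx)\dd t,
\]
which serve to estimate $R(f'')$ and $R(f''')$, respectively. Their shifted and
normalized versions are
\[
y(x,x')=\frac{g^{-2}H_g(x-x')+(L-B/2)}B,\qquad
z(x,x')=\frac{\tilde H_g(x-x')-(L-B/2)}B .
\]
Let $J_n$ be the smallest closed interval containing $R(f'')$ for every
$f\in\cF_n$. Its length $e_n$ tends to zero, by Lemma \ref{lem:mise}. By
Assumption \ref{A1} we can choose integers $m_1$ with
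\begin{equation}\label{eq:m1}
m_1/m\to0,\qquad m_1^2/n\to\infty,\qquad e_n^2(m/m_1)^{8/13}\to0 .
\end{equation}
Finally, let $\tau=c_0\min(1,\lambda)$, where $c_0>0$ is a small absolute
constant fixed in the proof. On each subsample, $T^*$ is computed as follows.

\begin{enumerate}
\item Split the subsample into its first $m_1$ observations and the remaining
$m-m_1$.
\item Average $H_{g_1}(X_i-X_j)$, with $g_1=m_1^{-2/13}$, over pairs of
distinct indices in the first part. Let $\tilde r$ be the point of $J_n$
nearest to this average.
\item Let $P$ be the average of $y(X_i,X_j)$ over pairs of distinct indices in
the second part, and put $\hat r=Bg^2P$.
\item Let $Q$ be the average of
$z(X_{i_1},X_{i_2})z(X_{i_3},X_{i_4})z(X_{i_5},X_{i_6})$ over six-tuples of
distinct indices in the second part.
\item Return
\[
T^*=m^{-1/5}\left\{\Phi(\tilde r)+\Phi'(\tilde r)(\hat r-\tilde r)
-\tau Bg^2\Phi'(r_0)Q\right\}.
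\]
\end{enumerate}

Omitting the cubic term means taking $\tau=0$. The rule then needs $O(m^2)$
kernel evaluations, and it is asymptotically minimax throughout the range of
Corollary \ref{cor}. The pilot bandwidth $g$ is matched to the average over all
$N$ subsamples. On one subsample $T^*$ can therefore be very noisy, and even
negative, although the bagged value is positive with probability tending to
one.

\section{Discussion}\label{sec:disc}

Our lower bound covers every rule, but it concerns the scheme \eqref{eq:bag},
in which subsamples are drawn at random and their outputs are averaged. It does
not cover data-dependent subsamples or other ways of combining the outputs. The
case $m=n$ is an exception, since \eqref{eq:bag} then includes all selectors.
It follows that, under our assumptions, the best bagged selector with
$N\gg(n/m)^2$ is asymptotically within a factor $4/3$ of the unrestricted
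minimax risk.

The rule $T^*$ shows what is attainable, and is not proposed as an automatic
method: it uses $L$, $J_n$ and three functionals of $f_0$. The constant $c$
produced by the proof is very small, and we have not tried to optimize it. We
have not found the exact minimax constant when $\lambda$ stays away from zero.
The informal argument of Section \ref{sec:asym} suggests further decreases at
higher powers of $n/m$, and whether these occur is left open.

\appendix
\section*{Appendix 1. Theoretical results}

Assumptions \ref{A1}--\ref{A4} are in force, and all order symbols are uniform
over $f\in\cF_n$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and
$\varphi$ for the characteristic function of $f$, so that
$R(f^{(j)})=\pi^{-1}\int_0^\infty t^{2j}|\varphi(t)|^2\dd t$. From
$n^{-2}\le V\le m^{-2}=o(1/n)$ we have
\begin{equation}\label{eq:orders}
g\to0,\qquad n^{-2/5}=o(g^2),\qquad g^3=o(\eta_n).
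\end{equation}
Three lemmas precede the proofs of the theorems. The first is a uniform version
of a standard expansion.

\begin{lemma}\label{lem:mise}
Uniformly over $\cF_n$, $\sup f$ and $R(f')$ are bounded, $R(f)\to R(f_0)$,
$R(f'')\to r_0$, and
\[
n^{1/5}h_{n0}(f)=\Phi\{R(f'')\}+O(n^{-2/5}).
\]
\end{lemma}

\begin{proof}
The first four claims follow by applying
$\|u^{(j)}\|\le\|u\|^{1-j/3}\|u'''\|^{j/3}$ and $\sup u^2\le2\|u\|\|u'\|$ to
$u=f-f_0$. With $k$ the characteristic function of $K$,
\[
M(h)=\frac{R(K)}{nh}+\frac1\pi\int_0^\infty
\left[\{1-k(ht)\}^2-\frac{k(ht)^2}n\right]|\varphi(t)|^2\dd t .
\]
As $0\le1-k(u)\le u^2/2$, we have $M(n^{-1/5})=O(n^{-4/5})$. On the other hand,
with $K_h=K(\cdot/h)/h$,
\[
M(h)^{1/2}\ge\|K_h*f-f\|\ge\|K_h*f_0-f_0\|-2\eta_n .
\]
For any $h_1>0$ the last norm is bounded away from zero on $h\ge h_1$, because
$k$ is bounded away from one outside each neighbourhood of the origin. Hence
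minimizers exist for large $n$ and tend to zero uniformly.

Assumption \ref{A2} gives $-2uk'(u)\{1-k(u)\}=u^4+O(u^6)$ and
$|uk'(u)k(u)|\le u^2$ on the whole line. At $h=h_{n0}$, therefore,
\[
0=hM'(h)=-\frac{R(K)}{nh}+h^4R(f'')+O(h^6+h^2/n).
\]
Thus $nh^5R(f'')=R(K)\{1+O(h^2)\}$. This gives first $h=O(n^{-1/5})$ and then
the expansion.
\end{proof}

For a square-integrable function $A$ of $m$ observations, let $\bar A$ be its
average over the $N$ subsamples. Let $A_k$ be the completely degenerate kernel
of order $k$ in the Hoeffding decomposition of the symmetrization of $A$, and
put $v_k=\binom mkE(A_k^2)$, so that $\sum_{k\ge1}v_k\le\var(A)$. Given the
data, the $N$ summands of $\bar A$ are independent and their mean is the
complete $U$-statistic. This yields the formula of \citet{Hoe} and \citet{Blom},
\begin{equation}\label{eq:blom}
\var(\bar A)=\frac{\var(A)}N+\left(1-\frac1N\right)
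\sum_{k=1}^m\frac{(m)_k}{(n)_k}v_k,
\end{equation}
where $(m)_k=m(m-1)\cdots(m-k+1)$. Since $(m)_k/(n)_k\le(m/n)^k$, and
$v_1\le\sum_i\var\{E(A\mid X_i)\}$ by convexity,
\begin{equation}\label{eq:crude}
E(\bar A^2)\le(EA)^2+q\var(A)+\frac mn\sum_{i=1}^m\var\{E(A\mid X_i)\}.
\end{equation}
The last sum is at most $\var(A)$.

Define
\[
w_k=\frac1{Nm^k}+\left(1-\frac1N\right)\frac1{n^k}.
\]
These are the moments of a two-point distribution, and $w_2=V$. Jensen's
inequality, together with $m^2V=q\le1$ and $n^{-2}\le V$, gives
\begin{gather}
V^{k/2}/w_k\le\min(1,Nq^s)\qquad(k\ge2s\ge2),\label{eq:wlow}\\
w_1\le V^{1/2},\qquad w_k\le(1+1/\lambda)V^{k/2}\qquad(1\le k\le6).
\label{eq:wup}
\end{gather}

\begin{lemma}\label{lem:bessel}
Let $f$ be a density, and let $\psi_j$ be finitely many functions with zero
integral, each bounded in absolute value by a multiple of $f$. Put
$u_b=\sum_jb_j\psi_j$, and suppose that $\int u_b^2/f\le\sum_jb_j^2$ for all
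$b$. For $A$ square integrable under $f$, the polynomial
$F(b)=\int A\prod_{i=1}^m(f+u_b)(x_i)\dd x_i$ satisfies, in multi-index
notation,
\[
\var_f(\bar A)\ge\sum_{\alpha\ne0}w_{|\alpha|}
\frac{\{\partial^\alpha F(0)\}^2}{\alpha!}.
\]
\end{lemma}

\begin{proof}
Since $\int u_b=0$, we have
$F(b)=F(0)+\sum_{k=1}^m\binom mk\int A_k\,u_b^{\otimes k}$. Hence
\[
\partial_{j_1}\cdots\partial_{j_k}F(0)
=(m)_k\int A_k\,\psi_{j_1}\otimes\cdots\otimes\psi_{j_k}.
\]
The map $b\mapsto u_b/f$ is a contraction from Euclidean space to $L^2(f)$, so
the adjoint of its $k$th tensor power is also a contraction. It follows that
\[
\sum_{|\alpha|=k}\frac{\{\partial^\alpha F(0)\}^2}{\alpha!}
=\frac1{k!}\sum_{j_1,\ldots,j_k}\{\partial_{j_1}\cdots\partial_{j_k}F(0)\}^2
\le\frac{(m)_k^2}{k!}E(A_k^2)=(m)_kv_k .
\]
By \eqref{eq:blom}, $\var(\bar A)\ge\sum_kw_k(m)_kv_k$. Derivatives of order
greater than $m$ vanish, and the result follows.
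\end{proof}

\begin{lemma}\label{lem:pert}
Fix $\kappa>0$ and $\varepsilon\in(0,1)$. For large $n$ there are finitely many
smooth, compactly supported functions $\psi_j$ with zero integral, and numbers
$a_j>0$, with the following properties. Here $u_b=\sum_jb_j\psi_j$,
$f_b=f_0+u_b$ and $\Xi=\prod_j\{0,\pm a_j\}$.
\begin{enumerate}
\item[(a)] For each $\xi\in\Xi$, $f_\xi$ belongs to $\cF_n$ and satisfies the
hypotheses of Lemma \ref{lem:bessel}.
\item[(b)] Uniformly over $\Xi$, $R(u_\xi'')=O(g^2)$ and
$R(f_\xi'')=r_0+R(u_\xi'')+o(g^2)$.
\item[(c)] The number $\Delta=\sum_ja_j^2R(\psi_j'')$ is at least
$(1-\varepsilon)(13/9)B\kappa^2g^2$.
\item[(d)] We have $\max_ja_j^2=o(V^{1/2})$ and
$\limsup\sum_ja_j^4/(2V)<16\kappa^{13}/9$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varepsilon_1\in(0,1)$ be small. As $f_0$ is continuous, we can fix
finitely many disjoint intervals $I_i=(x_i,x_i+\ell)$ and numbers
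$0<p_i<\inf_{I_i}f_0$ such that
\[
\varrho=\ell\sum_ip_i^2/R(f_0)\in[1-\varepsilon_1,1].
\]
Fix a smooth function $\chi$, compactly supported in $(0,\ell)$, with
$0\le\chi\le1$ and $R(\chi)\ge(1-\varepsilon_1)\ell$. Put $\gamma=\kappa g$,
$t_k=\pi k/\ell$ and $\Omega(u)=u^4(1-u^2)$. For $j=(i,k)$ with
$\varepsilon_1\le\gamma t_k<1$, define
\begin{align*}
\psi_j(x)&=\left(\frac{2p_i}\ell\right)^{1/2}\frac{\rm d}{{\rm d}x}
\left[\chi(x-x_i)\frac{\sin\{t_k(x-x_i)\}}{t_k}\right],\\
a_j^2&=(1-\varepsilon_1)\frac{143\pi B}{2R(f_0)}\,\gamma^7p_i\,
\Omega(\gamma t_k).
\end{align*}
The integrals of $u^6\Omega$, $u^4\Omega$ and $\Omega^2$ over $(0,1)$ are
$2/143$, $2/99$ and $8/1287$. Riemann sums with mesh $\pi\gamma/\ell$, and
\eqref{eq:g}, give
\begin{align}
\sum_jp_ia_j^2t_k^6&\to(1-\varepsilon_1)\varrho\,\frac{143B}2
\int_{\varepsilon_1}^1u^6\Omega(u)\dd u<B,\label{eq:R6}\\
\gamma^{-2}\sum_jp_ia_j^2t_k^4&\to(1-\varepsilon_1)\varrho\,\frac{143B}2
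\int_{\varepsilon_1}^1u^4\Omega(u)\dd u,\label{eq:R4}\\
\sum_j\frac{a_j^4}{2V}&\to(1-\varepsilon_1)^2\varrho\,286\kappa^{13}
\int_{\varepsilon_1}^1\Omega(u)^2\dd u<\frac{16\kappa^{13}}9.\nonumber
\end{align}
Also $\max a_j^2=O(g^7)$, whereas $V^{1/2}$ is of exact order $g^{13/2}$. This
proves (d).

By the Riemann--Lebesgue lemma,
$R(\psi_j'')=p_it_k^4\{R(\chi)/\ell+o(1)\}$ uniformly in $j$. The limit in
\eqref{eq:R4} tends to $13B/9$ as $\varepsilon_1\to0$. So (c) holds if
$\varepsilon_1$ is small enough.

The sines in the definition of $\psi_j$ are orthogonal on $I_i$, as are the
corresponding cosines. In Leibniz's formula, each derivative that falls on
$\chi$ saves a factor $t_k\ge\varepsilon_1/\gamma$. Hence, uniformly in $b$,
\begin{equation}\label{eq:leibniz}
\int_{I_i}(u_b^{(s)})^2\le\{1+O(g)\}\,p_i\sum_kb_{(i,k)}^2t_k^{2s}
\qquad(s=0,1,2,3).
\end{equation}
With \eqref{eq:R6}, this shows that $\|u_\xi^{(s)}\|=O(g^{3-s})$ uniformly over
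$\Xi$, and so $\sup|u_\xi|\to0$. Thus $f_\xi$ is a density for large $n$, and
$\|u_\xi\|\le\eta_n$ by \eqref{eq:orders}. Because $p_i<\inf_{I_i}f_0$, the case
$s=0$ of \eqref{eq:leibniz} gives $\int u_b^2/f_\xi\le\sum b_j^2$ for large $n$.

For any smooth $\phi$ of compact support, integration by parts gives
$\int\phi u_\xi'''=O(g)$ and $\int\phi u_\xi'=O(g^3)$. Approximating $f_0'''$
in $L^2$ by such functions, we obtain, uniformly over $\Xi$,
\[
\int f_0'''u_\xi'''=o(1),\qquad
\int f_0''u_\xi''=-\int f_0'''u_\xi'=o(g^2).
\]
The second relation proves (b). The first, with \eqref{eq:R6} and
\eqref{eq:leibniz}, gives $R(f_\xi''')\le R(f_0''')+B=L$ for large $n$, which
completes (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
It suffices to consider rules with $\cR(T)\le\Gamma V^{4/13}$. The remainders
below do not depend on $T$. Take the densities of Lemma \ref{lem:pert}, and put
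\[
Y=5r_0\left\{1-n^{1/5}\hat h_T(m,N)/\Phi(r_0)\right\},
\]
which is a statistic of the form $\bar A$. By Lemma \ref{lem:mise}, Lemma
\ref{lem:pert}(b) and \eqref{eq:orders},
\[
5r_0\left\{1-n^{1/5}h_{n0}(f_\xi)/\Phi(r_0)\right\}=R(u_\xi'')+o(g^2).
\]
Let $F(b)$ be the polynomial that equals $E_{f_b}(Y)$ whenever $f_b$ is a
density. Then, for every $\xi\in\Xi$,
\begin{equation}\label{eq:delta}
\{F(\xi)-R(u_\xi'')\}^2+\var_{f_\xi}(Y)\le\delta^2,\qquad
\delta=5r_0\cR(T)^{1/2}+o(g^2).
\end{equation}
By \eqref{eq:g},
\begin{equation}\label{eq:ratio}
\frac{\cR(T)}{\Gamma V^{4/13}}=\frac{36\delta^2}{13B^2g^4}+o(1),
\end{equation}
so we need a lower bound for $\delta$.

\emph{A path of priors.} For $0\le\theta\le1$, let $\pi_\theta$ be the
distribution on $\Xi$ with independent coordinates under which $\xi_j$ equals
each of $\pm a_j$ with probability $\theta/2$. The prior mean of $R(u_\xi'')$
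is $0$ at $\theta=0$ and $\Delta$ at $\theta=1$. Define the polynomial
$G(\theta)=\int F\dd\pi_\theta$.

Let $\nu_j$ be the signed measure with masses $1/2$, $-1$, $1/2$ at $-a_j$,
$0$, $a_j$, and let $D_j$ denote integration of the $j$th coordinate against
$\nu_j$. The $j$th marginal of $\pi_\theta$ is affine in $\theta$, with
derivative $\nu_j$. Hence
\[
G^{(s)}(\theta)=\int\cD_sF\dd\pi_\theta,\qquad
\cD_s=\sum_{j_1,\ldots,j_s\ {\rm distinct}}D_{j_1}\cdots D_{j_s}.
\]
Let $\mathcal A_s$ be the set of multi-indices with exactly $s$ nonzero
entries, each at least $2$. Put $c_{jk}=\int(b-\xi_j)^k\dd\nu_j(b)$. Then
$c_{j0}=c_{j1}=0$, $c_{j2}=a_j^2$ and $|c_{jk}|\le2(2a_j)^k$. Taylor's formula
about $\xi$ gives
\[
\cD_sF(\xi)=s!\sum_{\alpha\in\mathcal A_s}
\frac{\partial^\alpha F(\xi)}{\alpha!}\prod_{j:\alpha_j>0}c_{j\alpha_j}.
\]
Set $S=16\kappa^{13}/9$. By Lemma \ref{lem:pert}(d), for large $n$ and all
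$\xi\in\Xi$,
\[
\sum_j\sum_{k\ge2}\frac{c_{jk}^2}{k!\,V^{k/2}}
=\{1+o(1)\}\sum_j\frac{a_j^4}{2V}\le S,
\qquad\text{and hence}\qquad
\sum_{\alpha\in\mathcal A_s}
\frac{\prod_{j:\alpha_j>0}c_{j\alpha_j}^2}{\alpha!\,V^{|\alpha|/2}}
\le\frac{S^s}{s!}.
\]
Define $\sigma_s(\xi)^2=\sum_{\alpha\in\mathcal A_s}
w_{|\alpha|}\{\partial^\alpha F(\xi)\}^2/\alpha!$. Every
$\alpha\in\mathcal A_s$ has $|\alpha|\ge2s$, and the sets $\mathcal A_s$ are
disjoint. The Cauchy--Schwarz inequality with \eqref{eq:wlow}, and Lemma
\ref{lem:bessel} at $f_\xi$, therefore give
\begin{equation}\label{eq:key}
|\cD_sF(\xi)|\le\sigma_s(\xi)\left\{s!\,S^s\min(1,Nq^s)\right\}^{1/2},
\qquad\sum_{s\ge1}\sigma_s(\xi)^2\le\var_{f_\xi}(Y).
\end{equation}

\emph{The bound $3/4$.} Since $\pi_0$ is the point mass at $0$,
$G(1)=F(0)+\sum_{s\ge1}\cD_sF(0)/s!$. By \eqref{eq:key}, the Cauchy--Schwarz
inequality and \eqref{eq:delta},
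\[
|G(1)|\le\left\{F(0)^2+\sum_{s\ge1}\sigma_s(0)^2\right\}^{1/2}e^{S/2}
\le\delta e^{S/2}.
\]
Also $|G(1)-\Delta|\le\delta$, so $\Delta\le\delta(1+e^{S/2})$. Lemma
\ref{lem:pert}(c) and \eqref{eq:ratio} yield
\[
\frac{\cR(T)}{\Gamma V^{4/13}}\ge(1-\varepsilon)^2\,
\frac{52\kappa^4}{9\{1+\exp(8\kappa^{13}/9)\}^2}-o(1).
\]
For $\kappa^{13}=3/10$ the fraction on the right is $0.7504\ldots>3/4$.

\emph{The bound $(1+\lambda/5)^{-2}$.} Here we may assume $N<\infty$, and we
take $\kappa=1$, so that $S=16/9$. The trapezoidal rule for $G'$ reads
\[
G(1)-G(0)=\frac{G'(0)+G'(1)}2-\frac12\int_0^1\theta(1-\theta)G'''(\theta)
\dd\theta .
\]
The function $G'''$ differs from its linear interpolant by at most
$\theta(1-\theta)\sup|G^{(5)}|/2$. Consequently
\begin{equation}\label{eq:trap}
|G(1)-G(0)|\le\frac12\sum_{\theta\in\{0,1\}}
\left|G'(\theta)-\frac{G'''(\theta)}{12}\right|
+\frac1{120}\sup_{[0,1]}|G^{(5)}|.
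\end{equation}
Put $S_\lambda=S+\lambda S^3/24$. From \eqref{eq:key},
\[
\left|\cD_1F(\xi)-\cD_3F(\xi)/12\right|
\le\sigma_1(\xi)S^{1/2}+\sigma_3(\xi)(\lambda S^3/24)^{1/2}
\le\{S_\lambda\var_{f_\xi}(Y)\}^{1/2}.
\]
Since $Nq\ge1$, we have $Nq^5\le\lambda^2$, and so
$|G^{(5)}|\le\delta\lambda(120S^5)^{1/2}$. Insert these bounds in
\eqref{eq:trap}, and use $\Delta\le|\Delta-G(1)|+|G(1)-G(0)|+|G(0)|$. This gives
\begin{align*}
\Delta&\le\sum_{\theta\in\{0,1\}}\int\left[|F(\xi)-R(u_\xi'')|
+\tfrac12\{S_\lambda\var_{f_\xi}(Y)\}^{1/2}\right]\dd\pi_\theta(\xi)
+\delta\lambda(S^5/120)^{1/2}\\
&\le\delta\left\{(4+S_\lambda)^{1/2}+\lambda(S^5/120)^{1/2}\right\},
\end{align*}
where the last step uses the Cauchy--Schwarz inequality and \eqref{eq:delta}.
Now $4+S=52/9$ and
\[
\frac{S^3}{48(4+S)}+\left\{\frac{S^5}{120(4+S)}\right\}^{1/2}
=0.180\ldots<\frac15 .
\]
Therefore $\Delta\le\delta(52/9)^{1/2}(1+\lambda/5)$. As
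$(36/13)(13/9)^2(9/52)=1$, Lemma \ref{lem:pert}(c) and \eqref{eq:ratio} give
\[
\frac{\cR(T)}{\Gamma V^{4/13}}\ge(1-\varepsilon)^2(1+\lambda/5)^{-2}-o(1).
\]
In both bounds $\varepsilon$ is arbitrary, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Write $r=R(f'')$. The constants $C_1,C_2,C_3$ below are absolute. We first
bound the mean squared error of
\[
Z=\bar P-\tau\bar Q-r/(Bg^2),
\]
and then show that the other contributions to the error of $T^*$ are
negligible.

\emph{Means.} We have $E(P)=r/(Bg^2)-\beta$ and $E(Q)=\zeta^3$, where
\[
\beta=\frac1{\pi B}\int_0^\infty\min\left(t^6,\frac{t^4}{g^2}\right)
|\varphi(t)|^2\dd t-\frac LB+\frac12,\qquad
\zeta=\frac1{\pi B}\int_0^{2/g}t^6|\varphi(t)|^2\dd t-\frac LB+\frac12 .
\]
Let $\omega_1,\omega_2,\omega_3$ be the integrals of $t^6|\varphi|^2/(\pi B)$
over $(0,1/g)$, $(1/g,2/g)$ and $(2/g,\infty)$, and put
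$x=\omega_1-L/B+1/2$. On a fixed bounded interval, the integral of
$t^6|\varphi|^2$ converges uniformly to its value at $f_0$. Hence
$\omega_1\ge R(f_0''')/B-o(1)$, that is, $x\ge-1/2-o(1)$. Moreover,
\[
x+\omega_2+\omega_3\le\tfrac12,\qquad\zeta=x+\omega_2,\qquad
x+\omega_2/4\le\beta\le\zeta+\omega_3/4 .
\]
It follows that $|\beta|$ and $|\zeta|$ are at most $1/2+o(1)$, and that
\begin{equation}\label{eq:corners}
\tfrac12-\zeta\le\tfrac43\left(\tfrac12-\beta\right),\qquad
\tfrac12+\zeta\le4\left(\tfrac12+\beta\right)+o(1).
\end{equation}

\emph{Variances.} Let $y_1,y_2$ and $z_1,z_2$ be the degenerate kernels of
orders one and two of $y$ and $z$. The Fourier transforms of $g^{-2}H_g$ and
$\tilde H_g$ are bounded by $8g^{-3}|t|^3$. As $f$ is bounded and
$R(f''')\le L$, Plancherel's identity gives
\begin{equation}\label{eq:first}
E(y_1^2)+E(z_1^2)=O(g^{-6})=o(V^{-1/2}).
\end{equation}
Both $g^{-2}H_g$ and $\tilde H_g$ have the form $g^{-7}H(\cdot/g)$ with $H$ a
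fixed function in $L^2$, and their means at $X_1-X_2$ are $O(g^{-2})$. The
density of $X_1-X_2$ at a point $u$ is $R(f)+O\{\min(1,|u|)\}$, because $R(f)$
and $R(f')$ are bounded. Dominated convergence, Plancherel's identity and the
relation $2VR(f_0)/(\pi B^2g^{13})=143/8$ then give
\begin{align*}
2VE(y_2^2)&\to\frac{143}8\int_0^1u^8(1-u^2)^2\dd u=\frac19,\\
2VE(y_2z_2)&\to\frac{143}8\int_0^1u^{10}(1-u^2)\dd u=\frac14,\\
2VE(z_2^2)&\to\frac{143}8\int_0^2u^{12}\dd u .
\end{align*}

The second parts of the subsamples are themselves uniformly drawn subsamples,
of size $m-m_1\sim m$. Consider bagged $U$-statistics on these parts with
completely degenerate kernels of order at most six. By \eqref{eq:blom} and
polarization, two of them are uncorrelated if their orders differ. If both have
order $k$, their covariance is $k!\,w_k\{1+o(1)\}$ times the inner product of
the symmetrized kernels. With \eqref{eq:wup} and \eqref{eq:first}, this gives
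$\var(\bar P)=1/9+o(1)$.

Substitute $z(x,x')=\zeta+z_1(x)+z_1(x')+z_2(x,x')$ in the kernel of $Q$ and
expand. Each nonconstant term is completely degenerate in the $k\le6$ variables
that it involves. For large $n$, its second moment is at most an absolute
constant times $V^{-k/2}$. By \eqref{eq:wup},
\[
E(\bar Q^2)\le C_1/\min(1,\lambda).
\]
Only terms with $k\le2$ are correlated with $\bar P$. Three of them have the
form $\zeta^2z_2$. The others have the form $\zeta^2z_1$ or
$\zeta z_1\otimes z_1$, and contribute $o(1)$ by \eqref{eq:first}. Hence
$\cov(\bar P,\bar Q)=3\zeta^2/4+o(1)$. Altogether,
\begin{equation}\label{eq:mse}
E(Z^2)\le\beta^2+\frac19-2\tau\Psi(\beta,\zeta)
+\frac{C_1\tau^2}{\min(1,\lambda)}+o(1),\qquad
\Psi(\beta,\zeta)=\tfrac34\zeta^2-\beta\zeta^3 .
\end{equation}

\emph{The gain from the cubic term.} Put $d=\bigl|1/2-|\beta|\bigr|$, so that
$\beta^2\le1/4-d/2+o(1)$. By \eqref{eq:corners}, $(\beta,\zeta)$ lies within
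$5d+o(1)$ of one of the points $\pm(1/2,1/2)$, and $\Psi=1/8$ at both. Thus
$\Psi(\beta,\zeta)\ge1/8-C_2d-o(1)$. Choose
$c_0=\min\{1/(8C_1),1/(4C_2)\}$. Then \eqref{eq:mse} gives
\begin{equation}\label{eq:gain}
E(Z^2)\le\frac{13}{36}-\frac d2-\frac\tau4+2C_2\tau d+C_1c_0\tau+o(1)
\le\frac{13}{36}-\frac\tau8+o(1).
\end{equation}
This also holds with $\tau=0$.

\emph{Passage to the bandwidth.} Put
\[
U=\Phi'(\tilde r)-\Phi'(r_0),\qquad W=\hat r-r,\qquad
\Lambda=\Phi(\tilde r)+\Phi'(\tilde r)(r-\tilde r)-\Phi(r).
\]
The definition of $T^*$ gives the identity
\begin{equation}\label{eq:decomp}
n^{1/5}\hat h_{T^*}(m,N)-\Phi(r)=Bg^2\Phi'(r_0)Z+\overline{UW}+\bar\Lambda .
\end{equation}
On one subsample, $U$ and $W$ depend on disjoint sets of observations, and
$|U|=O(e_n)$. The moment calculations above give $E(W)=O(g^2)$ and
\[
qE(W^2)=O(qg^4)\left\{1+\frac1{mV^{1/2}}+\frac1{m^2V}\right\}=O(g^4).
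\]
They also give
\[
\frac mn\sum_i\var\{E(UW\mid X_i)\}
\le(EW)^2\var(U)+(EU)^2\,O\{g^4E(y_1^2)/n\}=o(g^4).
\]
By \eqref{eq:crude}, the second moment of $\overline{UW}$ is $o(g^4)$.

Before projection on $J_n$, the pilot estimator has bias at most $Lg_1^2$ in
absolute value. By the same kernel bounds its variance is
$O(m_1^{-1}g_1^{-2}+m_1^{-2}g_1^{-9})$. Since $r\in J_n$, we obtain
$E(\tilde r-r)^2=O(m_1^{-8/13})$ and $|\tilde r-r|\le e_n$. Also
$\Lambda=O\{(\tilde r-r)^2\}$ and $q+m/n\le2q^{1/2}$. So \eqref{eq:crude} yields
\[
E(\bar\Lambda^2)=O\left(m_1^{-16/13}+q^{1/2}e_n^2m_1^{-8/13}\right).
\]
Both terms are $o(g^4)$ by \eqref{eq:m1}, because $g^4$ is a constant multiple
of $q^{4/13}m^{-8/13}\ge n^{-8/13}$ and $q\le1$.

Finally, $n^{1/5}h_{n0}=\Phi(r)+o(g^2)$ and
$\Phi'(r_0)/\Phi(r)\to-1/(5r_0)$, by Lemma \ref{lem:mise} and
\eqref{eq:orders}. From \eqref{eq:decomp}, \eqref{eq:gain} and \eqref{eq:g},
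\[
\cR(T^*)\le\frac{B^2g^4}{25r_0^2}\left\{\frac{13}{36}-\frac\tau8+o(1)\right\}
=\Gamma V^{4/13}\left\{1-\frac{9\tau}{26}+o(1)\right\}.
\]
This proves both statements, with $c=9c_0/26$.
\end{proof}

\section*{Appendix 2. Variance of the bagged cross-validation bandwidth}

We have used \eqref{eq:source} only for comparison, and only as an
approximation to the mean squared error. Its first term, taken alone, cannot
describe the variance for all $m$ and $N$.

Let $\hat h$ be the bagged cross-validation bandwidth, with each criterion
minimized over all $h>0$, and suppose it has a finite second moment when the
data are normal with mean zero and standard deviation $\sigma$. Scale
equivariance gives $E_\sigma(\hat h)=\sigma E_1(\hat h)$. The Fisher information
for $\sigma$ at $\sigma=1$ is $2n$, and the subsample indices carry none. By the
Cram\'er--Rao inequality,
\[
\var_1(\hat h)\ge\{E_1(\hat h)\}^2/(2n)
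\]
for all $m$ and $N$. Theorem 1 of \citet{BCFH} gives $E(\hat h)\sim h_{n0}$
and, at $N=\infty$, a relative variance of order $m^{9/5}/n^2$. For normal data
these statements cannot both hold when $m=o(n^{5/9})$, a range excluded in
Theorem 2 of \citet{BH}. The squared bias dominates \eqref{eq:source} in that
case, so the comparison in Section \ref{sec:asym} is unaffected.

\end{document}
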